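# Identifiability of Discretely Observed Subordinate Diffusions on General State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subordinate diffusion is a diffusion run on an independent Lévy clock. Guo and Li (2017) proved that its transition density determines the diffusion up to scale, provided the diffusion is scalar, is ergodic, has smooth coefficients and has discrete spectrum. We remove all four restrictions. Among reversible diffusions on a general state space, the transition operator at one lag determines the diffusion up to scale, whatever the clock, as soon as one of its energy measures is not singular. This covers measurable and degenerate coefficients in finite or infinite dimension. The energy condition is unnecessary on an interval, for clocks with drift, and within the tempered stable family. It cannot be dropped in general: we construct one process on the unit square that is subordinate to a continuum of ergodic diffusions with non-proportional generators. We also give a necessary and sufficient condition on the spectrum for the subordinator to be identifiable, and a strongly consistent estimator that needs no model for the clock.

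*Keywords*: subordinate diffusions, time change, identifiability, Dirichlet forms, energy measures, Müntz theorem.

## 1 Introduction

Running a diffusion $X$ on an independent Lévy subordinator $T$ gives a Markov process $Y_t=X_{T_t}$ with state-dependent jumps. Random clocks of this kind have been used to model interest rates (Conley et al. 1997), commodity prices (Li and Linetsky 2014) and the volatility index VIX (Guo and Li 2017). In these applications only $Y$ is recorded, at multiples of a lag $\Delta>0$. Before estimating anything, one must know how much of $X$ and $T$ such data determine.

Speeding up $X$ and slowing down $T$ by the same factor leaves $Y$ unchanged. Theorem 2.1 of Guo and Li (2017) says that this is the only ambiguity in $X$ for ergodic scalar diffusions with $C^2$ coefficients and discrete spectrum. This paper proves the same conclusion for reversible diffusions under a weak measure-theoretic condition, and shows by example that some condition is necessary. We begin with the setting and the earlier work.

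### 1.1 Subordinate Diffusions

Let $E$ be a Borel subset of a Polish space. Every diffusion in this paper satisfies the following assumption. The terminology is that of Fukushima et al. (2011) and Chen and Fukushima (2012).

**Assumption 1.** *(1) $X$ is symmetric with respect to a $\sigma$-finite measure $m$ on $E$.*

*(2) Its Dirichlet form $(\mathcal E,\mathcal F)$ on $L^2(m)$ is quasi-regular, strongly local and not identically zero.*

*(3) $X$ is irreducible: if multiplication by $1_B$ commutes with the semigroup of $X$, then $m(B)=0$ or $m(E\setminus B)=0$.*

Strong locality means that $X$ has continuous paths and is not killed inside $E$. We write $\mathcal G$ for the $L^2$ generator, $A=-\mathcal G$, and $\Sigma\subset[0,\infty)$ for the spectrum of $A$.

Each pair $f,u\in\mathcal F$ has an *energy measure* $\mu_{f,u}$, and we put $\mu_f=\mu_{f,f}$ and $\mathcal E(f)=\mathcal E(f,f)$. We use two standard facts, in which functions are taken quasi-continuous (Fukushima et al. 2011, Section 3.2; Chen and Fukushima 2012, Section 4.3).

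**(E1)** $\mu_{f,u}$ is a signed measure, symmetric and bilinear in $(f,u)$, with $\mu_f\ge0$. It charges no set of zero capacity. We normalize it to have total mass $\mathcal E(f,u)$, and its total variation is then at most $\mathcal E(f)^{1/2}\mathcal E(u)^{1/2}$.

**(E2)** If $\Phi\in C^1(\mathbb R)$ has bounded derivative and $\Phi(0)=0$, then $\Phi(f)\in\mathcal F$ and $d\mu_{\Phi(f),u}=\Phi'(f)\,d\mu_{f,u}$. If $u,v\in\mathcal F$ are bounded, then $uv\in\mathcal F$ and $d\mu_{uv,f}=u\,d\mu_{v,f}+v\,d\mu_{u,f}$.

Let $\Gamma(f)$ be the density of the absolutely continuous part of $\mu_f$ with respect to $m$. We call $X$ **nonsingular** if $\Gamma(f)\neq0$ in $L^1(m)$ for at least one $f\in\mathcal F$.

For instance, suppose that $m=q\,dx$ on a domain of $\mathbb R^d$ and that
$$\mathcal E(f)=\frac12\int \nabla f\cdot a\nabla f\;q\,dx$$
on a core of smooth functions. Then $\Gamma(f)=\frac12\nabla f\cdot a\nabla f$ on the core, so $X$ is nonsingular. This is so even if $a$ and $q$ are only measurable and $a$ is degenerate. More generally, every form with a carré du champ is nonsingular, on a manifold or in infinite dimension. The diffusions of Guo and Li (2017) are of this type. Brownian motion on the Sierpiński gasket is singular (Kusuoka 1989).

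The subordinator $T$ is independent of $X$ and is not identically zero. Its Laplace exponent $\phi$, drift $\gamma$ and Lévy measure $\nu$ are related by
$$E[e^{-\lambda T_t}]=e^{-t\phi(\lambda)},\qquad \phi(\lambda)=\gamma\lambda+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(ds).$$
The function $\phi$ is continuous and strictly increasing, and $\phi(\lambda)/\lambda\to\gamma$ as $\lambda\to\infty$. By the spectral theorem, the transition operator of $Y$ is
$$\mathcal P_t^\phi=e^{-t\phi(A)}. \tag{1.1}$$

### 1.2 Issues and Related Literature

For scalar diffusions, identification up to scale goes back to Hansen and Scheinkman (1995), Conley et al. (1997) and Hansen et al. (1998). The stationary density and one nonconstant eigenfunction give the coefficients up to a common factor, and an independent clock alters neither object. The proof of Guo and Li (2017) uses this principle. So does the minimax estimator of Chorowski and Trabs (2016), for whom the random sampling times are observed.

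In higher dimension, Chen et al. (2009) use eigenfunctions for semiparametric identification of reversible diffusions. Nickl (2024) recovers a diffusivity nonparametrically when the clock is deterministic and known. Unknown clocks have also been studied when the background process is Lévy; see Sauri and Veraart (2017) and Belomestny and Trabs (2018). We know of no published nonparametric theorem for state-dependent diffusions in dimension two or more with an unknown clock. The obstacle is that eigenfunctions no longer determine the diffusion (Example 1).

Our argument uses the *order* of the spectrum, which a clock also preserves. It improves Theorem 2.1 of Guo and Li (2017) in three respects.

1. Identification holds for every nonsingular reversible diffusion, from one lag, against all reversible competitors and all subordinators. On an interval it holds for arbitrary scale functions and speed measures (Theorem 2.1).
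2. Without nonsingularity, identification fails already on the square, even for ergodic diffusions with discrete spectrum (Theorem 2.2).
3. The earlier theorem determines $\phi$ only at the eigenvalues. We decide for which diffusions this determines the subordinator (Theorem 3.1).

Several ingredients are borrowed. Conjugation by a rapidly oscillating phase is the classical way to read off the symbol of an operator. Lemma 2.2 carries it out without regularity, and can be viewed as a small-time central limit theorem (compare Gerhold et al. 2015 for semimartingales). The use of commutation in the scalar case follows Hansen and Scheinkman (1995). The counterexample is built from diffusions of the type introduced by Feller and McKean (1956). Theorem 3.1 is an application of known Müntz theorems, whose link with Laplace transforms appears in Feller (1968).

### 1.3 Organization of the Paper

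Section 2 treats the diffusion and Section 3 the subordinator. Section 4 derives a consistent estimator. Section 5 gives examples, and Section 6 concludes. The proof for Section 4 is given there, and the other proofs are in the appendix.

An index $i\in\{1,2\}$ refers to the model $(X^i,T^i)$, and $\mathrm i=\sqrt{-1}$. We extend $\mathcal E(\cdot,\cdot)$ and $\mu_{\cdot,\cdot}$ bilinearly to complex functions and set $\mathcal E(u)=\mathcal E(u,\bar u)$. A function on $E$ also denotes the operator of multiplication by it.

## 2 Identifiability of the Diffusion

We first show why the scalar argument does not extend.

**Example 1.** For $\kappa_1,\kappa_2>0$, consider the planar Ornstein–Uhlenbeck generator
$$\mathcal G=\kappa_1(\partial_x^2-x\partial_x)+\kappa_2(\partial_y^2-y\partial_y).$$
All these generators have the standard Gaussian stationary law, and the products of Hermite polynomials are a common eigenbasis. These objects therefore do not determine $\kappa_1/\kappa_2$. The ratio is determined, however, by the ranking of the eigenvalues $\kappa_1n_1+\kappa_2n_2$, and by (1.1) this ranking can be read from $\mathcal P_\Delta^\phi$.

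**Definition 2.1.** Two models on $E$ are *equivalent at lag $\Delta$* if $m_1$ and $m_2$ have the same null sets and the lag-$\Delta$ transition operators of $Y^1$ and $Y^2$ agree almost everywhere on each bounded Borel function.

For stationary models, this holds whenever $(Y^1_0,Y^1_\Delta)$ and $(Y^2_0,Y^2_\Delta)$ have the same law. In the setting of Guo and Li (2017), it follows from equality of the transition densities at $t=\Delta$.

**Lemma 2.1.** *Under Assumption 1, $\Sigma$ is unbounded. If two models are equivalent at lag $\Delta$, then $m_2$ is a constant multiple of $m_1$.*

The next lemma takes the place of eigenfunctions.

**Lemma 2.2.** *Let $f\in\mathcal F$ be real and let $\psi\in C_0([0,\infty))$. As $k\to\infty$ through the real numbers,*
$$e^{-\mathrm ikf}\,\psi(A/k^2)\,e^{\mathrm ikf}\longrightarrow\psi(\Gamma(f))\qquad\text{strongly on }L^2(m).$$

By a *scalar diffusion* we mean a regular diffusion on an interval in the sense of Itô and McKean (1965), satisfying Assumption 1 with $m$ its speed measure. No smoothness is asked of the scale function or of $m$.

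**Proposition 2.1.** *Let $X^1,X^2$ satisfy Assumption 1 with the same $m$. Suppose that $F_1(A_1)=F_2(A_2)$ for strictly decreasing functions $F_1,F_2:[0,\infty)\to[0,1]$. Then $F_1(\infty)=F_2(\infty)$, the function*
$$g(\lambda)=\inf\{x\ge0:F_2(x)\le F_1(\lambda)\}$$
*is finite and nondecreasing, and $A_2=g(A_1)$. Moreover, $A_2=cA_1$ for some $c>0$ in each of the following cases:*

*(i) $g(\lambda)/\lambda$ has a limit in $[0,\infty]$ as $\lambda\to\infty$;*

*(ii) $X^1$ is nonsingular;*

*(iii) $X^1$ and $X^2$ are scalar diffusions.*

Our main result follows.

**Theorem 2.1.** *Let $(X^1,T^1)$ and $(X^2,T^2)$ satisfy Assumption 1, and let $\Delta>0$. Suppose that one of the following holds:*

*(a) $X^1$ is nonsingular;*

*(b) $X^1$ and $X^2$ are scalar diffusions;*

*(c) $\gamma_1>0$;*

*(d) $\phi_i(\lambda)\sim D_i\lambda^{p_i}$ as $\lambda\to\infty$, with $D_i,p_i>0$, for $i=1,2$.*

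*Then the models are equivalent at lag $\Delta$ if and only if $m_2$ is a constant multiple of $m_1$ and, for some $c>0$,*
$$\mathcal G_2=c\,\mathcal G_1,\qquad \phi_1(\lambda)=\phi_2(c\lambda)\quad\text{for all }\lambda\in\Sigma_1. \tag{2.1}$$
*In that case $\gamma_1=c\gamma_2$, and the models are equivalent at every lag.*

The first identity in (2.1) includes equality of domains, so boundary behavior is identified too. In cases (a) and (c), nothing beyond Assumption 1 is required of the competing model. For the diffusions of Guo and Li (2017), (2.1) is a restatement of their identification conditions.

Case (d) extends their Corollary 2.1 to all reversible diffusions, including those on fractals.

**Corollary 2.1.** *Let $X^1,X^2$ satisfy Assumption 1, and let $\nu_i(ds)=C_is^{-1-p_i}e^{-\eta_is}ds$ with $C_i,\eta_i>0$ and $0<p_i<1$. The models are equivalent at lag $\Delta$ if and only if $m_2$ is a constant multiple of $m_1$ and, for some $c>0$,*
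$$\mathcal G_2=c\,\mathcal G_1,\quad\gamma_1=c\gamma_2,\quad p_1=p_2,\quad \eta_1=\eta_2/c,\quad C_1=c^{p_1}C_2 .$$

*Remark 2.1.* Proposition 2.1 applies to $F_i(\lambda)=E[e^{-\lambda\tau_i}]$ for any finite random time $\tau_i\ge0$ that is independent of $X^i$ and not a.s. zero. In cases (a) and (b), the diffusion is thus identified up to scale even if the clock is not a Lévy process. An integrated stochastic volatility is one example.

*Remark 2.2.* Reversibility cannot simply be omitted. Adding a rotation of angular speed $2\pi/\Delta$ to an isotropic planar Ornstein–Uhlenbeck process does not change its transition operator at lag $\Delta$. This is the aliasing phenomenon of Phillips (1973).

One might expect Assumption 1 alone to imply (2.1). It does not.

**Theorem 2.2.** *There are independent ergodic scalar diffusions $U,V$ on $[0,1]$, and driftless subordinators $T^\beta$ with infinite Lévy measures, $1\le\beta\le2$, with the following properties.*

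*(1) Each $X^\beta_t=(U_t,V_{\beta t})$ is an ergodic Feller diffusion on $[0,1]^2$ that satisfies Assumption 1 and has discrete spectrum.*

*(2) The generators of the $X^\beta$ are pairwise non-proportional.*

*(3) For every starting point, the law of $(X^\beta_{T^\beta_t})_{t\ge0}$ does not depend on $\beta$.*

## 3 Identifiability of the Subordinator

Fix the scale, so that $X$ is known. By (1.1), two subordinators give equivalent models exactly when their Laplace exponents agree on $\Sigma$. We say that $T$ is *identified* if no other subordinator gives an equivalent model. In the sums below, each point of $\Sigma$ is counted once.

**Theorem 3.1.** *Let $X$ satisfy Assumption 1.*

*(1) Every subordinator is identified if and only if*
$$\sum_{\lambda\in\Sigma}\frac{\lambda}{1+\lambda^2}=\infty. \tag{3.1}$$

*(2) Suppose that $\sum_{\lambda\in\Sigma\setminus\{0\}}1/\lambda<\infty$, and that $\nu(ds)\ge\varepsilon\,ds$ on an open interval $J\subset(0,\infty)$ for some $\varepsilon>0$. Then a continuum of subordinators, all with drift $\gamma$ and with Lévy measure equal to $\nu$ outside $J$, give models equivalent to $(X,T)$.*

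For scalar diffusions the criterion can be checked without computing eigenvalues.

**Corollary 3.1.** *Let $X$ be an ergodic scalar diffusion with endpoints $l<r$, discrete spectrum, $C^2$ drift and $C^2$ volatility $\sigma>0$. Let $q$ be its stationary density, $Q(x)=\int_l^xq$, and*
$$\mathcal K=\int_l^r\frac{2\,Q(x)(1-Q(x))}{\sigma^2(x)q(x)}\,dx .$$
*If $\mathcal K=\infty$, every subordinator is identified. If $\mathcal K<\infty$, no tempered stable subordinator is identified.*

The number $\mathcal K$ is Kemeny's constant. For diffusions on $\mathbb R$, Pinsky (2019) shows that it is finite exactly when both boundaries are entrance boundaries.

## 4 Consistency

The global uniqueness results for the estimator of Guo and Li (2017) assume that their moment conditions identify the parameter, and their subordinator is parametric. Proposition 2.1 yields an estimator that needs neither assumption.

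Let $\{X^\theta:\theta\in\Theta\}$ be conservative diffusions satisfying Assumption 1 with probability measures $m_\theta$. Choose Borel functions $u_j:E^2\to[-1,1]$, $j\ge1$, whose integrals determine probability measures on $E^2$. With $X_0^\theta\sim m_\theta$, set
$$M_j(\theta,s)=E[u_j(X_0^\theta,X_s^\theta)],\qquad M_j(\theta,\infty)=\int u_j\,d(m_\theta\otimes m_\theta).$$
We observe the stationary process $Y_t=X^{\bar\theta}_{T_t}$ at times $0,\Delta,\dots,n\Delta$.

**Assumption 2.** *(a) $\Theta$ is a compact metric space, and each $M_j$ is continuous on $\Theta\times[0,\infty]$.*

*(b) The scale is fixed: if $m_\theta=m_{\bar\theta}$ and $A_\theta=cA_{\bar\theta}$ for some $c>0$, then $\theta=\bar\theta$.*

*(c) $X^{\bar\theta}$ is nonsingular, or all the $X^\theta$ are scalar diffusions.*

The space $\Theta$ may be infinite-dimensional. Let $\mathcal R$ be the compact space of probability measures on $[0,\infty]$, and put $M_j(\theta,\rho)=\int M_j(\theta,s)\rho(ds)$. Let $(\hat\theta_n,\hat\rho_n)$ be any minimizer over $\Theta\times\mathcal R$ of the continuous function
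$$L_n(\theta,\rho)=\sum_{j\ge1}2^{-j}\Big(\frac1n\sum_{k=1}^nu_j(Y_{(k-1)\Delta},Y_{k\Delta})-M_j(\theta,\rho)\Big)^2 .$$

**Theorem 4.1.** *Under Assumption 2, $\hat\theta_n\to\bar\theta$ almost surely, for every nonzero subordinator $T$. If the spectrum of $A_{\bar\theta}$ satisfies (3.1), then almost surely $\hat\rho_n$ also converges weakly to the law $\bar\rho$ of $T_\Delta$.*

*Proof.* If $\mathcal P_\Delta^\phi f=f$, then $A_{\bar\theta}f=0$, and $f$ is constant by irreducibility. So the sampled chain is ergodic. Work on the almost sure event where each empirical average converges to $M_j(\bar\theta,\bar\rho)$. There $L_n(\hat\theta_n,\hat\rho_n)\le L_n(\bar\theta,\bar\rho)\to0$. Hence every limit point $(\theta,\rho)$ satisfies $M_j(\theta,\rho)=M_j(\bar\theta,\bar\rho)$ for all $j$.

The two laws on $E^2$ therefore coincide. This gives $m_\theta=m_{\bar\theta}$ and
$$F(A_\theta)=e^{-\Delta\phi(A_{\bar\theta})},\qquad F(\lambda)=\int_{[0,\infty)}e^{-\lambda s}\rho(ds)+\rho(\{\infty\})1_{\{\lambda=0\}}.$$
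By Lemma 2.1, this operator has infinitely many spectral values. If $\rho$ were carried by $\{0,\infty\}$, it would have at most two. So $\rho$ charges $(0,\infty)$, and $F$ is strictly decreasing. Proposition 2.1 and Assumption 2(b) now give $\theta=\bar\theta$.

It follows that $F=e^{-\Delta\phi}$ on $\Sigma\setminus\{0\}$. Under (3.1), we apply the Müntz theorem (M1) of the appendix to the images of $\rho$ and $\bar\rho$ under $s\mapsto e^{-s}$, and obtain $\rho=\bar\rho$. ∎

## 5 Examples

### 5.1 Ornstein–Uhlenbeck Processes and Continuous Spectrum

In Example 1, $\Sigma$ contains $\kappa_1\mathbb N$, so (3.1) holds. Whatever the subordinator, the law of $(Y_0,Y_\Delta)$ thus determines both $X$ and the law of $T$ up to one common scale, among all models satisfying Assumption 1. The transition operator at lag $\Delta$ does the same for any nonsingular diffusion with uncountable spectrum.

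### 5.2 The VIX Model

Guo and Li (2017) fit VIX data with an inverse Gaussian subordinator and a diffusion on $(0,\infty)$. The diffusion has volatility $\sigma(x)=x^{2.3695}$ and a quadratic drift $b$ with $b(0)>0$. We check that $\mathcal K<\infty$, using $(\sigma^2q)'=2bq$.

Near $0$ we have $(\sigma^2q)'\ge b(0)q$, hence $\sigma^2q\ge b(0)Q$. So the integrand of $\mathcal K$ is bounded there. Near infinity $b/\sigma^2$ is integrable, so $\sigma^2q$ has a positive limit and $1-Q(x)=O(x^{-3.739})$.

Thus $\mathcal K<\infty$. The fitted diffusion is identified nonparametrically, by Theorem 2.1. The fitted clock is identified within the tempered stable family, by Corollary 2.1, but not among all subordinators.

## 6 Conclusions

An unknown independent clock hides only the time unit of a nonsingular reversible diffusion. Dimension, smoothness, ergodicity and the type of the spectrum play no role. Singular diffusions are still identified on an interval or under mild conditions on the clocks, but not in general. Whether the clock is identified depends on the spectrum through (3.1).

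Two questions remain open here. One is the rate of convergence of the estimator in Section 4. The other is whether particular singular diffusions, such as Brownian motion on the Sierpiński carpet, are identified under all driftless clocks.

## A Proofs

A quasi-regular form is quasi-homeomorphic to a regular form on a locally compact separable metric space (Chen and Fukushima 2012, Theorem 1.4.3). This correspondence preserves $m$, strong locality and energy measures. In Lemma 2.2, which concerns a single form, we may therefore assume that the form is regular.

**Proof of Lemma 2.1:** For real $f\in\mathcal F$, put $f_k=(e^{\mathrm ikf}-1)/k$. By (E2), $f_k\in\mathcal F$ and $\mathcal E(f_k)=\int(\sin^2kf+\cos^2kf)\,d\mu_f$. Also $|f_k|\le\min(|f|,2/k)$. Hence
$$\mathcal E(f_k)=\mathcal E(f),\qquad \|f_k\|_2\to0\quad(k\to\infty). \tag{A.1}$$
Taking $\mathcal E(f)>0$ shows that $A$ is unbounded.

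Now let the models be equivalent, and let $h=dm_2/dm_1$. Let $K(x,dy)$ be the lag-$\Delta$ kernel of $Y^1$. The measure $\Pi(dx,dy)=m_1(dx)K(x,dy)$ is symmetric. So is $h(x)\Pi(dx,dy)$, since it is the corresponding measure for $Y^2$. Thus $h(x)=h(y)$ for $\Pi$-a.e. $(x,y)$, and each $1_{\{h>a\}}$ commutes with $e^{-\Delta\phi_1(A_1)}$.

As $\phi_1$ is injective, $e^{-tA_1}$ is a Borel function of that operator, so it too commutes with $1_{\{h>a\}}$. By irreducibility, $h$ is constant. ∎

**Proof of Lemma 2.2:** For bounded $u,v\in\mathcal F$, writing $e^{\mathrm ikf}u=u+(e^{\mathrm ikf}-1)u$ and applying (E2) gives $e^{\mathrm ikf}u\in\mathcal F$ and
$$\mathcal E(e^{\mathrm ikf}u,e^{-\mathrm ikf}v)=\mathcal E(u,v)+\mathrm ik\!\int\! u\,d\mu_{f,v}-\mathrm ik\!\int\! v\,d\mu_{f,u}+k^2\!\int\! uv\,d\mu_f. \tag{A.2}$$

*Step 1: bounds.* Fix $\alpha>0$ and $h\in L^2(m)\cap L^\infty(m)$. Set
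$$w_k=(\alpha+A/k^2)^{-1}(e^{\mathrm ikf}h),\qquad u_k=e^{-\mathrm ikf}w_k .$$
The resolvent is sub-Markovian, so $|u_k|=|w_k|\le\|h\|_\infty/\alpha$ almost everywhere, and hence quasi-everywhere. The spectral theorem gives $\|u_k\|_2\le\|h\|_2/\alpha$ and $\mathcal E(w_k)\le k^2\|h\|_2^2/\alpha$.

Applying (A.2) with $-f,w_k,\bar w_k$ and using (E1), we get $\mathcal E(u_k)=O(k^2)$. So $u_k/k$ is bounded in the Hilbert space $\mathcal F$ and tends to zero in $L^2(m)$. It therefore tends to zero weakly in $\mathcal F$.

*Step 2: the weak limit.* Let $\pi=\alpha m+\mu_f$, which is a Radon measure. For $v\in\mathcal F\cap C_c(E)$, test the resolvent equation for $w_k$ against $e^{-\mathrm ikf}v$. By (A.2),
$$\int u_kv\,d\pi=\int hv\,dm-\frac{\mathcal E(u_k,v)}{k^2}-\frac{\mathrm i}{k}\int u_k\,d\mu_{f,v}+\mathrm i\int v\,d\mu_{f,u_k/k}.$$
The second and third terms on the right are $O(1/k)$. The fourth tends to zero, because $u\mapsto\int v\,d\mu_{f,u}$ is a bounded linear functional on $\mathcal F$. Thus
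$$\int u_kv\,d\pi\to\int hv\,dm. \tag{A.3}$$

By (E1), the $u_k$ are uniformly bounded in $L^\infty(\pi)$. By regularity, $\mathcal F\cap C_c(E)$ is dense in $L^1(\pi)$. So (A.3) holds for all $v\in L^1(\pi)$.

Take $v=u\,dm/d\pi$ with $u\in L^1(m)\cap L^2(m)$. The Lebesgue decomposition of $\mu_f$ gives $dm/d\pi=(\alpha+\Gamma(f))^{-1}$ $m$-a.e., and so
$$\int u_ku\,dm\to\int\frac{hu}{\alpha+\Gamma(f)}\,dm .$$
The operators are uniformly bounded, and $h,u$ range over dense sets. This proves weak operator convergence for $\psi(x)=(\alpha+x)^{-1}$.

*Step 3: strong convergence.* The closed span of these functions in $C_0([0,\infty))$ is an algebra, by the resolvent identity. By the Stone–Weierstrass theorem it is the whole space. So weak convergence holds for every $\psi$. Applied to $|\psi|^2$, it gives
$$\|e^{-\mathrm ikf}\psi(A/k^2)e^{\mathrm ikf}h\|_2\to\|\psi(\Gamma(f))h\|_2\qquad(h\in L^2(m)).$$
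Weak convergence and convergence of norms imply strong convergence. ∎

**Proof of Proposition 2.1:** Put $K=F_1(A_1)=F_2(A_2)$. Both $A_i$ are unbounded, so the bottom of the spectrum of $K$ equals both $F_1(\infty)$ and $F_2(\infty)$.

The function $G(y)=\inf\{x\ge0:F_2(x)\le y\}$ is nonincreasing, is finite for $y>F_2(\infty)$, and satisfies $G(F_2(x))=x$. Hence $g=G\circ F_1$ is finite and nondecreasing, and $A_2=G(K)=g(A_1)$.

Let $\mathcal C$ be the union over $R>0$ of the ranges of $1_{[0,R]}(A_1)$. Since $g$ is locally bounded, $\mathcal C$ is a core for both $A_1$ and $A_2$, and is invariant under both. In particular, $\mathcal C\subset\mathcal F_1\cap\mathcal F_2$ and $\mathcal C$ is dense in $\mathcal F_1$.

*Case (i).* Let $c=\lim g(\lambda)/\lambda$, and let $f\in\mathcal C$ be real. For $0\le c'<c$ there is $M$ with $g(\lambda)\ge c'\lambda-M$ on $[0,\infty)$. Using (A.1) for both forms,
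$$\mathcal E_2(f)=\mathcal E_2(f_k)\ge c'\mathcal E_1(f_k)-M\|f_k\|_2^2\longrightarrow c'\mathcal E_1(f).$$
Since $\mathcal E_1(f)>0$ for some such $f$, the limit $c$ is finite.

For $c''>c$ there is $M$ with $g(\lambda)\le c''\lambda+M$, and the same argument gives $\mathcal E_2(f)\le c''\mathcal E_1(f)$. Thus $\mathcal E_2(f)=c\mathcal E_1(f)$. By polarization, $A_2=cA_1$ on the common core, and hence as operators. Finally $c>0$, because $A_2\ne0$.

*Case (ii).* We reduce to case (i). By (E1), the map $f\mapsto\mu_f$ is continuous in total variation, and the measures singular to $m$ form a closed set. So there is a real $f\in\mathcal C$ with $\Gamma_1(f)\ne0$.

Both $\Gamma_1(f)$ and $\Gamma_2(f)$ are finite almost everywhere. Choose $(a_1,a_2)$ in the essential range of $(\Gamma_1(f),\Gamma_2(f))$ with $a_1>0$. Fix $0<\varepsilon<a_1/2$, and take a nonzero $h\in L^2(m)$ vanishing outside
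$$\{|\Gamma_1(f)-a_1|\le\varepsilon,\ |\Gamma_2(f)-a_2|\le\varepsilon\}.$$
Let $\psi_i$ be continuous, equal to $1$ within distance $\varepsilon$ of $a_i$, and zero beyond distance $2\varepsilon$. Lemma 2.2, applied to each form, gives
$$e^{-\mathrm ikf}\,\psi_1(A_1/k^2)\,\psi_2(g(A_1)/k^2)\,e^{\mathrm ikf}h\longrightarrow h\neq0 .$$

So for *every* sufficiently large real $k$, the function $\psi_1(\lambda/k^2)\psi_2(g(\lambda)/k^2)$ is nonzero at some $\lambda_k\ge0$. This means that
$$|\lambda_k-a_1k^2|\le2\varepsilon k^2,\qquad|g(\lambda_k)-a_2k^2|\le2\varepsilon k^2 .$$
Since $g$ is nondecreasing,
$$g\big((a_1-2\varepsilon)k^2\big)\le(a_2+2\varepsilon)k^2,\qquad g\big((a_1+2\varepsilon)k^2\big)\ge(a_2-2\varepsilon)k^2 .$$
Therefore
$$\frac{a_2-2\varepsilon}{a_1+2\varepsilon}\le\liminf_{\lambda\to\infty}\frac{g(\lambda)}\lambda\le\limsup_{\lambda\to\infty}\frac{g(\lambda)}\lambda\le\frac{a_2+2\varepsilon}{a_1-2\varepsilon}.$$
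Letting $\varepsilon\to0$ gives $g(\lambda)/\lambda\to a_2/a_1$, and case (i) applies.

*Case (iii).* Let $l<r$ be the endpoints of $E$. Normalize the scale functions $s_i$ so that $\mathcal G_i=D_mD_{s_i}$ on $(l,r)$, where $D_s$ is the right derivative with respect to $s$. We use three classical facts (Itô and McKean 1965, Chapter 4; Borodin and Salminen 2002, Chapter II).

- Every $u$ in the domain of $A_i$ is continuous on $E$. On $(l,r)$ it satisfies $du=D_{s_i}u\,ds_i$ and $d(D_{s_i}u)=-A_iu\,dm$.
- A function with compact support in $(l,r)$ and with $D_mD_{s_i}u\in L^2(m)$ belongs to that domain.
- For $\alpha>0$, the resolvent $R_\alpha=(\alpha+A_1)^{-1}$ has kernel $\zeta_\alpha(x\wedge y)\chi_\alpha(x\vee y)$ with respect to $m$. Here $\zeta_\alpha$ and $\chi_\alpha$ are positive solutions of $D_mD_{s_1}u=\alpha u$ on $(l,r)$, increasing and decreasing respectively.

Fix $a\in(l,r)$ and disjoint nondegenerate compact intervals $J_1<J_2<J_3$ in $(l,a)$. The $m$-average of $s_2$ over $J_2$ lies strictly between its averages over $J_1$ and $J_3$. So there are $c_1,c_3>0$ such that $u=c_11_{J_1}-1_{J_2}+c_31_{J_3}$ satisfies $\int u\,dm=\int s_2u\,dm=0$. Put
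$$f(x)=\int(s_2(x)-s_2(y))^+u(y)\,m(dy).$$
This function has compact support in $(l,a)$, and $A_2f=-u$. It first increases and then decreases, so $f\ge0$ and $f\neq0$.

On $(a,r)$ we have $R_\alpha f=\langle f,\zeta_\alpha\rangle\chi_\alpha$ and $R_\alpha u=\langle u,\zeta_\alpha\rangle\chi_\alpha$, with $\langle f,\zeta_\alpha\rangle>0$. Since $R_\alpha$ commutes with $A_2$, there is a constant $\kappa_\alpha$ such that
$$D_mD_{s_2}\chi_\alpha=\kappa_\alpha\,\alpha\chi_\alpha=\kappa_\alpha D_mD_{s_1}\chi_\alpha\quad\text{on }(a,r).$$

Let $v_\alpha=-D_{s_1}\chi_\alpha$. It is right-continuous, nonnegative and strictly decreasing, hence positive. Integrating the last display gives $-D_{s_2}\chi_\alpha=\kappa_\alpha v_\alpha+C_\alpha$ for a constant $C_\alpha$. Comparing the two expressions for $d\chi_\alpha$, we obtain
$$ds_1=w\,ds_2,\qquad w=\kappa_\alpha+C_\alpha/v_\alpha\quad\text{on }(a,r).$$
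The right-continuous density $w$ does not depend on $\alpha$, because $ds_2$ has full support.

Suppose $w$ is not constant. Then every $C_\alpha$ is nonzero, so every $1/v_\alpha$ is an affine function of $w$. For fixed $a<x<y<z<r$, the ratio
$$\frac{1/v_\alpha(z)-1/v_\alpha(y)}{1/v_\alpha(y)-1/v_\alpha(x)}$$
is therefore independent of $\alpha$. It is at least $v_\alpha(y)/v_\alpha(z)-1$. But for $t\le z$ we have $\chi_\alpha(t)\ge\int_t^zv_\alpha\,ds_1\ge v_\alpha(z)(s_1(z)-s_1(t))$. Hence
$$\frac{v_\alpha(y)}{v_\alpha(z)}-1=\frac{\alpha}{v_\alpha(z)}\int_{(y,z]}\chi_\alpha\,dm\ge\alpha\int_{(y,z]}(s_1(z)-s_1(t))\,m(dt),$$
which tends to infinity with $\alpha$. This is a contradiction.

So $w$ is constant. As $a$ is arbitrary, $ds_1=c\,ds_2$ on $(l,r)$ for one $c>0$. For $h\in\mathcal C$, the function $(A_2-cA_1)h$ thus vanishes on $(l,r)$. It lies in $\mathcal C$, so it is continuous on $E$ and vanishes everywhere. Hence $A_2=cA_1$. ∎

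**Proof of Theorem 2.1:** "$\Rightarrow$": By Lemma 2.1 we may take $m_1=m_2$. Apply Proposition 2.1 with $F_i=e^{-\Delta\phi_i}$. Conditions (a) and (b) are its cases (ii) and (iii).

Under (c) or (d), $\phi_1$ is unbounded. So is $\phi_2$, since $F_1(\infty)=F_2(\infty)$. Thus $g=\phi_2^{-1}\circ\phi_1$ and $g(\lambda)\to\infty$. Under (c),
$$\frac{g(\lambda)}\lambda=\frac{g(\lambda)}{\phi_2(g(\lambda))}\cdot\frac{\phi_1(\lambda)}\lambda\to\frac{\gamma_1}{\gamma_2}\in(0,\infty].$$
Under (d), $g(\lambda)\sim(D_1/D_2)^{1/p_2}\lambda^{p_1/p_2}$. In both situations case (i) applies.

Hence $A_2=cA_1$, and $e^{-\Delta\phi_1(A_1)}=e^{-\Delta\phi_2(cA_1)}$. Two continuous functions that define the same function of $A_1$ agree on $\Sigma_1$, which proves (2.1). Dividing by $\lambda$ and letting $\lambda\to\infty$ in $\Sigma_1$ gives $\gamma_1=c\gamma_2$.

"$\Leftarrow$": By (2.1), $\phi_1(A_1)=\phi_2(A_2)$. Formula (1.1) gives equality of the transition operators on $L^2$ at every lag. Monotone convergence extends it to bounded Borel functions. ∎

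**Proof of Corollary 2.1:** Put $B_i=C_i\int_0^\infty(1-e^{-s})s^{-1-p_i}ds$. As $\lambda\to\infty$,
$$\phi_i(\lambda)=\gamma_i\lambda+B_i[(\lambda+\eta_i)^{p_i}-\eta_i^{p_i}]=\gamma_i\lambda+B_i\lambda^{p_i}-B_i\eta_i^{p_i}+o(1).$$
So condition (d) holds. Comparing terms in $\phi_1(\lambda)=\phi_2(c\lambda)$ along the unbounded set $\Sigma_1$ gives, in turn, $\gamma_1=c\gamma_2$, $p_1=p_2$, $B_1=c^{p_1}B_2$ and $B_1\eta_1^{p_1}=B_2\eta_2^{p_1}$. These are the stated relations. Conversely, they imply $\phi_1(\lambda)=\phi_2(c\lambda)$ for all $\lambda$. ∎

**Proof of Theorem 2.2:** We build two diffusions with very sparse, interlaced spectra, and then choose the clocks by interpolation.

*Step 1: the diffusions.* Let $y_0,y_1,\dots$ be distinct and dense in $[0,1]$. Let $m=\sum_jw_j\delta_{y_j}$, where $w_0=1$ and $0<w_{j+1}\le w_j/2$. The form $\int_0^1(f')^2dx$ on $H^1(0,1)\subset L^2(m)$ defines the reflected diffusion on natural scale with speed measure $m$. This diffusion is Feller and ergodic. Its spectrum is discrete, because $H^1(0,1)$ embeds compactly in $C[0,1]$.

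Put $d_k=\min_{i<j\le k}|y_i-y_j|$. We claim that the $k$th positive eigenvalue lies in
$$\Big[\frac1{2w_k},\ \frac4{d_kw_k}\Big]. \tag{A.4}$$
If $f$ vanishes at $y_0,\dots,y_{k-1}$, then $\int f^2dm\le2w_k\|f\|_\infty^2\le2w_k\mathcal E(f)$. On the other hand, consider the $(k+1)$-dimensional space of piecewise linear functions with nodes $y_0,\dots,y_k$ that are constant beyond the extreme nodes. On this space,
$$\mathcal E(f)\le\frac4{d_k}\sum_{j\le k}f(y_j)^2\le\frac4{d_kw_k}\int f^2dm .$$
The min-max principle gives (A.4).

Among the weights, only $w_k$ enters (A.4). We can therefore choose the weights of two such diffusions $U,V$ alternately, each small enough, so that their spectra are $\{0,\lambda_1,\lambda_3,\dots\}$ and $\{0,\lambda_2,\lambda_4,\dots\}$ with
$$\lambda_1\ge L,\qquad\lambda_{n+1}\ge e^{\lambda_n}.$$
Here $L$ is an absolute constant, large enough for the estimates below. By induction, $n\le\log\lambda_n$. Put $\lambda_0=0$.

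The process $X^\beta$ is a conservative Feller process with continuous paths. It is symmetric for the product of the speed measures, which has full support. So its form is regular and strongly local.

The products of eigenfunctions of $U$ and $V$ form an eigenbasis that does not depend on $\beta$. Let $\omega_n=1$ for odd $n$ and $\omega_n=\beta$ for even $n$. The nonconstant basis functions have eigenvalues
$$\xi_{nj}(\beta)=\omega_n\lambda_n+\omega_{n+1}\lambda_j\in[\lambda_n,4\lambda_n],$$
where $n\ge1$ and $j$ ranges over $I_n=\{0\}\cup\{1\le j<n:n-j\text{ odd}\}$. Note that $|I_n|\le n$.

The spectrum is thus discrete and $0$ is a simple eigenvalue, which gives irreducibility and ergodicity. This proves (1). Since $\xi_{20}(\beta)/\xi_{10}(\beta)=\beta\lambda_2/\lambda_1$, (2) holds as well.

*Step 2: a family of clocks.* Let $\mathcal H$ be the set of arrays $x=(x_{n\ell})_{n\ge1,\,1\le\ell\le n}$ with entries in $[-1,1]$. It is convex, and compact in the product topology. For $x\in\mathcal H$, define
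$$\varepsilon_n=\frac{e^{-2n}}{2n},\qquad t_{n\ell}=\frac{\ell}{\omega_{n+1}\lambda_n},\qquad a_{n\ell}=\varepsilon_n(1+x_{n\ell})\,e^{\ell\omega_n/\omega_{n+1}}\in\Big[0,\frac1n\Big],$$
$$\rho_n=\sum_{\ell=1}^na_{n\ell}\,\delta_{t_{n\ell}}+\Big(1-\sum_{\ell=1}^na_{n\ell}\Big)\delta_{\lambda_n^{-1/2}} .$$
Each $\rho_n$ is a probability measure on $[1/(2\lambda_n),\lambda_n^{-1/2}]$. So $\nu=\sum_n\rho_n$ has infinite mass and finite first moment. It is the Lévy measure of a driftless subordinator, whose Laplace exponent we denote by $\phi_{\beta,x}$.

Put $z_{nj}=e^{-\lambda_j/\lambda_n}$. The weights were chosen so that
$$a_{n\ell}\,e^{-\xi_{nj}(\beta)t_{n\ell}}=\varepsilon_n(1+x_{n\ell})z_{nj}^\ell ,$$
which does not involve $\beta$. We claim that
$$\phi_{\beta,x}(\xi_{nj}(\beta))=n-\varepsilon_n\sum_{\ell=1}^n(1+x_{n\ell})z_{nj}^\ell+R_{nj}(\beta,x),\qquad|R_{nj}|\le(n+1)e^{-\sqrt{\lambda_n}}. \tag{A.5}$$

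To see this, write $\xi=\xi_{nj}(\beta)$ and
$$\phi_{\beta,x}(\xi)=n-\sum_{k\le n}\int e^{-\xi s}\rho_k(ds)+\sum_{k>n}\int(1-e^{-\xi s})\rho_k(ds).$$
The atoms $t_{n\ell}$ give the sum displayed in (A.5). The other contributions are bounded as follows.

- For each $k<n$ we have $\lambda_k\le\log\lambda_n$. So $\rho_k$ contributes at most $e^{-\lambda_n/(2\log\lambda_n)}\le e^{-\sqrt{\lambda_n}}$.
- The last atom of $\rho_n$ contributes at most $e^{-\sqrt{\lambda_n}}$.
- The sum over $k>n$ is at most $4\lambda_n\sum_{k>n}\lambda_k^{-1/2}\le8\lambda_ne^{-\lambda_n/2}\le e^{-\sqrt{\lambda_n}}$.

This proves (A.5). The series converges uniformly in $x$, so $R_{nj}(\beta,\cdot)$ is continuous on $\mathcal H$.

*Step 3: matching the eigenvalues.* Fix $\beta$. By (A.5), the equation $\phi_{\beta,x}(\xi_{nj}(\beta))=\phi_{1,0}(\xi_{nj}(1))$ is equivalent to
$$\sum_{\ell=1}^nx_{n\ell}\,z_{nj}^{\ell-1}=b_{nj}(x):=\frac{R_{nj}(\beta,x)-R_{nj}(1,0)}{\varepsilon_nz_{nj}}. \tag{A.6}$$

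For each $n$, let $\sum_{\ell=1}^n\Psi(x)_{n\ell}\,z^{\ell-1}$ be the polynomial of degree less than $|I_n|$ that takes the values $b_{nj}(x)$ at the nodes $z_{nj}$, $j\in I_n$. The nodes lie in $[e^{-1},1]$ and are at least $1/(e\lambda_n)$ apart. So the absolute values of the coefficients of each Lagrange basis polynomial sum to at most $(2e\lambda_n)^{n-1}$. Therefore
$$|\Psi(x)_{n\ell}|\le n\,(2e\lambda_n)^{n-1}\cdot4n(n+1)\,e^{2n+1}e^{-\sqrt{\lambda_n}} .$$
Since $n\le\log\lambda_n$, the right side is at most $\exp(C\log^2\lambda_n-\sqrt{\lambda_n})$ for an absolute constant $C$. For large $L$ this is at most $1$ for all $n$.

Thus $\Psi$ is a continuous map from $\mathcal H$ to itself. By the Schauder–Tychonoff theorem it has a fixed point $x^\beta$, and $x^\beta$ solves (A.6) for all $n$ and $j$.

Let $T^\beta$ have Laplace exponent $\phi_{\beta,x^\beta}$. The subordinate semigroups then agree on the common eigenbasis, and hence on $L^2$. They are Feller, and the reversible measure has full support, so their kernels agree at every point. This proves (3). ∎

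**Proof of Theorem 3.1:** We use two forms of the Müntz theorem for a sequence of distinct numbers $\lambda_n>0$.

**(M1)** The span of $1$ and the $x^{\lambda_n}$ is dense in $C[0,1]$ if and only if $\sum\lambda_n/(1+\lambda_n^2)=\infty$ (Borwein and Erdélyi 1996).

**(M2)** If $\sum1/\lambda_n<\infty$ and $0<a<b$, the span of the $x^{\lambda_n}$ is not dense in $C[a,b]$ (see Luxemburg and Korevaar 1971).

Suppose (3.1) holds, and choose a sequence in $\Sigma\setminus\{0\}$ along which the sum diverges. If $\phi_1=\phi_2$ on $\Sigma$, then $e^{-T_1^1}$ and $e^{-T_1^2}$ have the same moments of these orders. By (M1) they have the same law, so $\phi_1=\phi_2$.

For the other assertions, suppose that $\kappa\neq0$ is a finite signed measure on $[0,\infty)$ whose Laplace transform $\hat\kappa$ vanishes on $\Sigma\setminus\{0\}$. For $\delta>0$, let $h=\kappa*(1_{[0,\delta)}-1_{[\delta,2\delta)})$. This function is bounded and integrable, with $\int h=0$. Its Laplace transform is $\hat\kappa(\lambda)(1-e^{-\delta\lambda})^2/\lambda$. Hence $h\ne0$ and
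$$\int_0^\infty(1-e^{-\lambda s})h(s)\,ds=0\qquad(\lambda\in\Sigma). \tag{A.7}$$

If (3.1) fails, then $\Sigma$ is countable. By (M1) and the Hahn–Banach theorem, some nonzero signed measure on $[0,1]$ annihilates $1$ and all $x^\lambda$, $\lambda\in\Sigma\setminus\{0\}$. Since it annihilates $1$, its restriction to $(0,1]$ is nonzero. Let $\kappa$ be the image of that restriction under $x\mapsto-\log x$. By (A.7), the Lévy measures $h^+ds$ and $h^-ds$ give Laplace exponents that agree on $\Sigma$. They are distinct and nonzero, which completes (1).

For (2), choose $[s_0,s_0+3\delta]\subset J$. By (M2) we may take $\kappa$ supported in $[s_0,s_0+\delta]$, so that $h$ vanishes outside $J$. For $|t|\le\varepsilon/\|h\|_\infty$, the measures $\nu+th\,ds$ are distinct Lévy measures. By (A.7), with drift $\gamma$ they all give the values of $\phi$ on $\Sigma$. ∎

**Proof of Corollary 3.1:** The positive eigenvalues $\lambda_n$ of $A$ are simple and tend to infinity. A tempered stable Lévy density is bounded below on compact subintervals of $(0,\infty)$. By Theorem 3.1, it therefore suffices to show that $\sum_n1/\lambda_n=\mathcal K$. This is the known eigentime identity (see Cheng and Mao 2015), and we include a short derivation.

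Let $\varphi_n$ be the corresponding eigenfunctions, normalized in $L^2(q)$. Put $ds=2\,dx/(\sigma^2q)$, so that $\mathcal E(f)=\int(df/ds)^2ds$. For $l<x<y<r$, the function $u=s((\cdot\vee x)\wedge y)$ lies in $\mathcal F$, since no boundary is absorbing. It satisfies $\mathcal E(u,\varphi_n)=\varphi_n(y)-\varphi_n(x)$. Hence
$$s(y)-s(x)=\mathcal E(u)=\sum_n\frac{\mathcal E(u,\varphi_n)^2}{\lambda_n}=\sum_n\frac{(\varphi_n(y)-\varphi_n(x))^2}{\lambda_n}.$$
Integrate over $x<y$ against $q(x)q(y)$. The left side becomes $\int Q(1-Q)\,ds=\mathcal K$, and the right side becomes $\sum_n1/\lambda_n$. ∎

## References

Belomestny, D. and M. Trabs (2018). Low-rank diffusion matrix estimation for high-dimensional time-changed Lévy processes. *Ann. Inst. H. Poincaré Probab. Statist.* 54.

Borodin, A. N. and P. Salminen (2002). *Handbook of Brownian Motion: Facts and Formulae* (2nd ed.). Birkhäuser.

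Borwein, P. and T. Erdélyi (1996). The full Müntz theorem in $C[0,1]$ and $L_1[0,1]$. *J. London Math. Soc.* 54.

Chen, X., L. P. Hansen, and J. Scheinkman (2009). Nonlinear principal components and long-run implications of multivariate diffusions. *Ann. Statist.* 37.

Chen, Z.-Q. and M. Fukushima (2012). *Symmetric Markov Processes, Time Change, and Boundary Theory*. Princeton University Press.

Cheng, L.-J. and Y.-H. Mao (2015). Eigentime identity for one-dimensional diffusion processes. *J. Appl. Probab.* 52.

Chorowski, J. and M. Trabs (2016). Spectral estimation for diffusions with random sampling times. *Stochastic Process. Appl.* 126.

Conley, T. G., L. P. Hansen, E. G. J. Luttmer, and J. A. Scheinkman (1997). Short-term interest rates as subordinated diffusions. *Rev. Financial Stud.* 10.

Feller, W. (1968). On Müntz' theorem and completely monotone functions. *Amer. Math. Monthly* 75.

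Feller, W. and H. P. McKean (1956). A diffusion equivalent to a countable Markov chain. *Proc. Natl. Acad. Sci. USA* 42.

Fukushima, M., Y. Oshima, and M. Takeda (2011). *Dirichlet Forms and Symmetric Markov Processes* (2nd ed.). De Gruyter.

Gerhold, S., M. Kleinert, P. Porkert, and M. Shkolnikov (2015). Small time central limit theorems for semimartingales with applications. *Stochastics* 87.

Guo, W. and L. Li (2017). Parametric inference for discretely observed subordinate diffusions. arXiv:1706.05486.

Hansen, L. P. and J. A. Scheinkman (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63.

Hansen, L. P., J. A. Scheinkman, and N. Touzi (1998). Spectral methods for identifying scalar diffusions. *J. Econometrics* 86.

Itô, K. and H. P. McKean (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Kusuoka, S. (1989). Dirichlet forms on fractals and products of random matrices. *Publ. Res. Inst. Math. Sci.* 25.

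Li, L. and V. Linetsky (2014). Time-changed Ornstein–Uhlenbeck processes and their applications in commodity derivative models. *Math. Finance* 24.

Luxemburg, W. A. J. and J. Korevaar (1971). Entire functions and Müntz–Szász type approximation. *Trans. Amer. Math. Soc.* 157.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52.

Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *J. Econometrics* 1.

Pinsky, R. G. (2019). Kemeny's constant for one-dimensional diffusions. arXiv:1903.12005.

Sauri, O. and A. E. D. Veraart (2017). On the class of distributions of subordinated Lévy processes and bases. *Stochastic Process. Appl.* 127.
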